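# Under the Rug: networks of bounded depth and norm cannot losslessly undo linear superposition of continuous features

Claude

*Autonomous unpublished manuscript*

## Abstract

The toy model of superposition compresses sparse features with a linear map and recovers them with one ReLU layer. Cowsik, Dolev and Infanger showed that its statistically symmetric solutions have a noise floor, and asked what better decoders and deeper computations can do. We study this question for independent features with fixed firing probability $p$ and uniformly distributed amplitudes. We prove that at every compression ratio $r<1$ there is a noise floor common to **all** linear encoders and all decoders of a given depth, provided that the weights obey a given operator norm bound and the activations are elementwise and 1-Lipschitz. The width is unrestricted, and the decoder may be told which features are active. The same holds for smooth local computations that are sensitive to the discarded directions. For $p<r<1$ and a sufficiently large fixed norm bound, the reconstruction loss can tend to zero if and only if the depth tends to infinity. Our proof gives no explicit value for the floor, and we show that it can be very small. It falls at most exponentially with depth for encoders like the Persian rug, but at least doubly exponentially for a sparse encoder. If amplitudes are bounded away from zero and $p$ is small, it falls faster than the inverse of any fixed tower of exponentials.

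## 1 Introduction

Neural networks appear to store more features than they have dimensions, relying on the fact that few features are active at once (Elhage et al., 2022). Reading these features is a problem for the sparse autoencoders used in interpretability. It is also a problem for the network's own later layers.

Cowsik, Dolev and Infanger (2024), henceforth CDI, analyzed a linear encoder followed by one ReLU layer. Their trained models spread interference thinly over all features, as does their artificial "Persian rug" model. Assuming this structure, they showed that the loss is of order $p^2/r$ up to logarithms. The error lies in the amplitudes of active features, so a better rule for detecting activity cannot remove it.

Compressed sensing, by contrast, recovers amplitudes exactly. CDI therefore called for richer decoders, and asked how a network can compute on superposed features if each reading adds noise. Their bound leaves several escape routes. One could add hidden layers, make them very wide, learn a different encoder, or compute the desired function without recovering the features first.

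We show that no combination of these removes the floor while depth and operator norms stay bounded. The main difficulty is that the encoder is arbitrary. A dense encoder makes small errors on typical inputs, while a sparse encoder makes large errors on rare ones. A general encoder can mix these behaviors at many scales and use one scale to repair another.

Such repairs are very effective. We construct encoders whose loss falls doubly exponentially with depth. For sufficiently rare features with amplitudes bounded away from zero, we obtain tower-type decay. In particular, the rug's Gaussian interference is far from optimal once the decoder is deep.

Section 2 defines the model and Section 3 states the results. Section 4 derives the noise floor, and Section 5 discusses related work and open questions. The appendices contain the main estimate and the two constructions.

## 2 The Model

The input $x\in\mathbb R^n$ has coordinates $x_i=c_iu_i$, where $c_i\sim\text{Bernoulli}(p)$ and $u_i\sim\text{Uniform}[u_0,1]$ are all independent. Here $0<p<1$ and $0\le u_0<1$. CDI take $u_0=0$.

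For an encoder $W_{\rm in}\in\mathbb R^{d\times n}$, consider the network
$$z^0=W_{\rm in}x,\qquad z^\ell=\sigma_\ell(W_\ell z^{\ell-1}+b_\ell)\quad(1\le\ell\le L),\qquad F=W_{L+1}z^L+b_{L+1}.$$
Each $\sigma_\ell$ applies a 1-Lipschitz function to each coordinate, possibly a different one for each neuron. We call this a **$(K,L)$-network** if $W_{\rm in}$ and all $W_\ell$ have operator norm at most $K$, where $K\ge1$. Widths and biases are arbitrary. An **informed** network also receives the support, so that $z^0=(W_{\rm in}x,c)$. Our lower bounds allow informed networks, and our constructions do not use this information.

A **local task** is a map $f$ each of whose outputs $f_e$ applies a fixed smooth function $\varphi$ to a tuple of distinct features, with each feature read by at most $\Delta$ outputs. Reconstruction is the task $f(x)=x$. An output is *on* if all the features it reads are active. Define
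$$\mathcal L=\frac1n\,\mathbb E\|F-f(x)\|^2,\qquad \mathcal L_{\rm on}=\frac1n\,\mathbb E\sum_{e\text{ on}}(F_e-f_e(x))^2\le\mathcal L .$$

Let $P$ be the orthogonal projector onto $\ker W_{\rm in}$, and let
$$\Sigma=\mathbb E\big[\nabla f(u)^T\nabla f(u)\big].$$
The matrix $\Sigma$ measures the sensitivity of the task when *every* feature is active. For reconstruction, $\Sigma=I$. For the products $x_ix_j$ along the edges of a bounded-degree graph without isolated vertices, $\Sigma\succeq\operatorname{Var}(u_1)I$.

We write $\operatorname{clip}$ for truncation to $[0,1]$.

## 3 Results

### 3.1 A noise floor for every encoder

**Theorem 1.** *Fix $p,u_0,K,L,\varphi,\Delta$ and $\eta>0$. There is $\varepsilon>0$ such that, for every $n$, every local task and every informed $(K,L)$-network,*
$$\tfrac1n\operatorname{tr}(\Sigma P)\ge\eta\quad\Longrightarrow\quad\mathcal L_{\rm on}\ge\varepsilon .$$
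*In particular, if $d\le rn$ with $r<1$, the reconstruction loss is at least a positive constant depending only on $p,u_0,r,K,L$.*

To reach vanishing error, then, the encoder must keep essentially every direction that the task would need on dense inputs. Sparsity saves no positive fraction of the dimensions.

The floor for reconstruction survives any output filter, such as TopK, that replaces some $F_i$ by zero. Indeed, for $0<\theta<1$,
$$\mathcal L_{\rm on}(\operatorname{clip}F)\le\theta^{-2}\mathcal L(\text{filtered }F)+\Pr(0<x_1<\theta),$$
and Theorem 1 applies to $\operatorname{clip}F$.

Three hypotheses cannot be dropped.

- **Continuous amplitudes.** Two binary features can be read exactly from $x_1+2x_2$.
- **Bounded norms.** For $r>p$, the block code of Appendix B has arbitrarily small loss at fixed depth if $K$ may grow.
- **Bounded depth.** A restricted isometry (Candès and Tao, 2005) has a Lipschitz inverse on sparse vectors, which extends to a Lipschitz decoder. A Lipschitz bound alone therefore implies no floor.

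### 3.2 How fast the floor falls with depth

Call a sequence of encoders **rug-like** if $d/n\to r\in(0,1)$ and
$$\max_{i,j}|P_{ij}-(1-r)\delta_{ij}|\to0 .$$
The optimal statistically symmetric weights of CDI are rug-like. They have $W_{\rm out}W_{\rm in}$ proportional to $I-P$ with constant diagonal, and their Lyapunov condition forces the off-diagonal entries to zero.

**Proposition 2.** *There is $C=C(p,u_0,r)$ such that, for all fixed $K$ and $L$, informed $(K,L)$-networks with rug-like encoders have reconstruction loss $\liminf_n\mathcal L\ge e^{-C(L+1)}$.*

Other encoders do much better.

**Theorem 3.** *Let $p<r<1$. There is $K$ such that, for every $h\ge1$, there are ReLU $(K,3h+4)$-networks with $d\le rn$, width at most $Kn$, and reconstruction loss $\limsup_n\mathcal L\le2^{-2^h}$.*

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$.

**Theorem 4.** *Let $u_0>0$ and $0<r<1$, and let $p$ be sufficiently small in terms of $r$. There are $K,C$ such that, for every $h\ge2$, there are ReLU $(K,L)$-networks with $L\le Ch\log h$, $d\le rn$, and reconstruction loss $\limsup_n\mathcal L\le1/\operatorname{tow}(h)$.*

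Thus $1/\varepsilon$ in Theorem 1 cannot in general be bounded by an elementary function of $L$. Combining Theorem 1 with Theorem 3, with $h$ growing slowly in $n$, gives a sharp criterion.

**Corollary 5.** *Let $p<r<1$ and fix a sufficiently large $K$. The infimum of the reconstruction loss over $(K,L_n)$-networks with $d\le rn$ tends to zero if and only if $L_n\to\infty$.*

The ratio $p$ is the information-theoretic threshold for almost lossless linear compression of this data (Wu and Verdú, 2010).

## 4 Extracting the Noise Floor

### 4.1 Qualitative description

We look for a perturbation that changes the target but that the network cannot follow. A vector in $\ker W_{\rm in}$ would work, except that it moves inactive features and so leaves the data distribution.

Split such a vector into a few large entries and many small ones. With positive probability, all the features carrying the large entries are active, and we may move them. We imitate the small entries *on average*, using other groups of features that happen to be active. This leaves a random discrepancy, which we treat in the same way.

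After $k$ repetitions, the discrepancy is a product of $k$ centered diagonal matrices separated by matrices with small entries. Each nonlinear layer can correlate with only one of these diagonal factors. For large $k$, the network therefore has no average response to the perturbation.

### 4.2 Local and flat parts of the encoder

All objects below are sequences indexed by $n\to\infty$, and "bounded" means uniformly in $n$. We write $\|X\|$ for the operator norm and set
$$\langle X\rangle=\tfrac1n\mathbb E\operatorname{tr}X,\qquad\|X\|_2^2=\tfrac1n\mathbb E\|X\|_F^2 .$$
The second notation also applies to vectors. A deterministic $n\times n$ matrix $X$ of bounded norm is

- **sparse** if it has boundedly many nonzero entries in each row and column;
- **local** if for every $\delta>0$ some sparse $B$ satisfies $\limsup\|X-B\|_2\le\delta$;
- **flat** if, for every $\theta>0$, only $o(n)$ of its entries exceed $\theta$ in absolute value.

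Sums and products of local matrices are local. By polynomial approximation, so are continuous functions of a symmetric local matrix. If $B$ is local and $Q$ is flat, then $BQ$ is flat and $\langle BQ\rangle\to0$. Both facts are immediate for sparse $B$ and pass to limits in $\|\cdot\|_2$.

**Lemma 6.** *Along a subsequence, there is a local $M$ with $0\preceq M\preceq I$ such that $P-M$ is flat. Moreover, for every $\delta>0$ there is a flat $Q$ with*
$$\limsup\|M+MQ-P\|_2\le\delta. \tag{1}$$

*Proof.* Let $P^\theta$ retain the entries of $P$ that exceed $\theta$ in absolute value. It is symmetric and sparse. Pass to a subsequence on which $\|P^{1/j}\|_2^2$ converges for every integer $j$, to a limit $w_j$. Then $w_j\uparrow w\le1$. Choose $\theta_n\to0$ so slowly that $M'=P^{\theta_n}$ satisfies $\|M'\|_2^2\to w$. It follows that $\|M'-P^{1/j}\|_2^2\to w-w_j$.

Obtain $M$ by clipping the eigenvalues of $M'$. This operation is the Frobenius projection onto a convex set, so it is 1-Lipschitz. Hence $M$ is approximated by the clipped versions of $P^{1/j}$, and is local.

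The entries of $P-M'$ tend to zero uniformly, and $M'-M$ is approximable by sparse matrices. Therefore
$$\|P-M\|_2^2=\|P-M'\|_2^2+\|M'-M\|_2^2+o(1).$$
Clipping fixes $P$, so $\|P-M\|_2\le\|P-M'\|_2$. Thus $\|M'-M\|_2\to0$, and $P-M$ is flat.

For $\alpha>0$, put $Q=(M+\alpha I)^{-1}(P-M)$ and $R=\alpha(M+\alpha I)^{-1}$. Then $Q$ is flat and $M+MQ-P=RM-RP$. We have $\|RM\|\le\alpha$. Since $R^2$ is local,
$$\|RP\|_2^2=\langle R^2P\rangle=\langle R^2M\rangle+o(1)\le\alpha+o(1).$$
Take $\alpha$ small. ∎

### 4.3 What a shallow decoder cannot see

Generate the data from a standard Gaussian vector $g=(\xi,\xi')\in\mathbb R^{2n}$. Set $c_i=1\{\xi_i>\Phi^{-1}(1-p)\}$ and $u_i=u_0+(1-u_0)\Phi(\xi_i')$, where $\Phi$ is the normal distribution function.

A **gate** is a diagonal matrix of any size whose entries $d_\omega(g)$ have $|d_\omega|$ and $\mathbb E\|\nabla d_\omega\|^2$ bounded, uniformly in $\omega$. A matrix has **order $m$** if it equals $A_mD_m\cdots A_1D_1A_0$, where the $D_j$ are gates and the $A_j$ are deterministic with bounded norm. A **fluctuation** is a matrix $T=\operatorname{diag}t(g)$, where $t:\mathbb R^{2n}\to\mathbb R^n$ has mean zero, bounded entries and bounded Lipschitz constant.

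**Lemma 7.** *Let $J$ be an $n\times n$ matrix of order $m$. If $k>m$, the $T_a$ are fluctuations and the $Q_a$ are flat, then*
$$\langle J\,T_1Q_1T_2\cdots Q_{k-1}T_k\rangle\to0 .$$

No independence between the factors is assumed. The proof is in Appendix A. The next lemma allows us to apply it at any width.

**Lemma 8.** *Given informed $(K,L)$-networks and $\epsilon>0$, there are $\tilde F(\xi,u)$ and a matrix $J$ of order $L$ such that*
$$\|\tilde F-F\|_2\le\epsilon,\qquad\|J\|\le K^{L+2},\qquad JP=0,$$
*and $\partial\tilde F/\partial u_i$ is column $i$ of $J$ whenever $c_i=1$.*

*Proof.* Replace $c_i$, both in $x_i$ and in the side input, by a Lipschitz function of $\xi_i$ with values in $[0,1]$ that equals 1 whenever $c_i=1$. If it is steep enough, this changes $F$ by at most $\epsilon/2$. Every layer now has bounded Lipschitz constant in $g$.

Next modify the layers in order. For a neuron $\omega$ with preactivation $a_\omega(g)$ in a layer of width $N$, put $\lambda_\omega^2=\mathbb E\|\nabla a_\omega\|^2+1/N$. The Lipschitz bound gives $\sum_\omega\lambda_\omega^2\le Cn$.

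Convolve the neuron's activation with a Gaussian of standard deviation $\epsilon'\lambda_\omega$. The result $\tilde\sigma_\omega$ is 1-Lipschitz, differs from the original by at most $\epsilon'\lambda_\omega$, and satisfies $|\tilde\sigma_\omega''|\le1/(\epsilon'\lambda_\omega)$. The output changes by $O(\epsilon')$ in $\|\cdot\|_2$, which is at most $\epsilon/2$ for small $\epsilon'$.

The entries $d_\omega=\tilde\sigma_\omega'(a_\omega)$ satisfy $\mathbb E\|\nabla d_\omega\|^2\le\epsilon'^{-2}$, so they form a gate. Let $J$ be the Jacobian of the modified network in $x$, with the side input held fixed. Its last factor is $W_{\rm in}$, so $JP=0$. ∎

### 4.4 Hiding a perturbation

We now prove Theorem 1. Suppose that there are instances with $\langle\Sigma P\rangle\ge\eta$ and $\mathcal L_{\rm on}\to0$. Taking direct sums of copies, we may assume $n\to\infty$. Pass to the subsequence of Lemma 6. Fix $\Lambda\ge K^{L+2}$ that also bounds $\|\nabla f\|$. From here on, $\nabla f$ is evaluated at $u$.

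Choose $\psi\ge0$ in $C_c^\infty(u_0,1)$ with $\mathbb E\psi(u_i)=1$. Choose a bounded Lipschitz $\chi\ge0$ with $\mathbb E\chi(\xi_i)=1$ that vanishes when $c_i=0$. Put $\psi_i=\psi(u_i)\chi(\xi_i)$.

Let $\Sigma_\psi$ be defined like $\Sigma$, with the law of each $u_i$ reweighted by $\psi$. It is sparse, and each of its entries involves boundedly many amplitudes. Taking $\psi$ close to 1 in $L^1$ therefore ensures $\langle\Sigma_\psi P\rangle\ge\eta/2$.

For a sparse $B$, let $N_j$ consist of $j$, the features sharing an output with $j$, and the support of column $j$ of $B$. Define the diagonal matrix
$$\Theta(B)_{jj}=\prod_{i\in N_j}\psi_i .$$
Then $\Theta(B)-I$ is a fluctuation, and row $i$ of $B\Theta(B)$ contains the factor $\psi_i$.

The norm of $\Theta(B)$ grows with the size of the sets $N_j$. The following estimate avoids that growth. If $Z$ is deterministic and $U$ is random with $\|U\|\le\Gamma$, then
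$$|\langle UZ\,\Theta(B)\rangle|\le\frac\Gamma n\sum_j\|Z_{\cdot j}\|\;\mathbb E\,\Theta(B)_{jj}\le\Gamma\|Z\|_2 . \tag{2}$$

Set $k=L+3$, $\delta=\eta/(8k+8)$ and $Y_0=\nabla f^T$. For $\ell=0,\dots,k$, make the following choices in order. Suprema are over $n$ and $g$.

1. Choose a sparse $B_\ell$ with $\Lambda\sup\|Y_\ell\|\cdot\limsup\|B_\ell-M\|_2\le\delta$.
2. Put $\Theta_\ell=\Theta(B_\ell)$, $T_\ell=\Theta_\ell-I$ and $H_\ell=B_\ell\Theta_\ell Y_\ell$.
3. Put $X_\ell=T_\ell Y_\ell$, except that $X_0=\Theta_0Y_0$.
4. Using (1), choose a flat $Q_\ell$ with $\Lambda\sup\|X_\ell\|\cdot\limsup\|M+MQ_\ell-P\|_2\le\delta$. Put $Y_{\ell+1}=Q_\ell X_\ell$.

Let $H=H_0+\dots+H_k$. Its column $e$ is a perturbation of the amplitudes, designed to change output $e$.

**The network does not respond.** Let $J$ be as in Lemma 8. By (2), $\langle JH_\ell\rangle$ is within $\delta+o(1)$ of $\langle JM\Theta_\ell Y_\ell\rangle$. For $\ell=0$ this equals $\langle JMX_0\rangle$. For $\ell\ge1$ it equals
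$$\langle JMX_\ell\rangle+\langle JMQ_{\ell-1}X_{\ell-1}\rangle .$$
Since $JP=0$, the last term is within $\delta+o(1)$ of $-\langle JMX_{\ell-1}\rangle$. The sum telescopes, leaving
$$\langle JMX_k\rangle=\big\langle(Q_0\Theta_0\nabla f^TJM)\;T_kQ_{k-1}T_{k-1}\cdots Q_1T_1\big\rangle .$$
The matrix $\nabla f^T$ has order 1, with one gate entry for each pair of an output and a feature it reads. The matrix in parentheses therefore has order $L+2<k$. Lemma 7 gives
$$\limsup|\langle JH\rangle|\le(2k+1)\delta. \tag{3}$$

**The target does respond.** Row $j$ of $\nabla f^T\nabla f$ depends only on amplitudes in $N_j$. Hence $\langle\nabla fH_0\rangle=\langle\Sigma_\psi B_0\rangle$. This is within $\delta+o(1)$ of $\langle\Sigma_\psi M\rangle=\langle\Sigma_\psi P\rangle+o(1)$.

For $\ell\ge1$,
$$\langle\nabla fH_\ell\rangle=\langle Z\,Q_{\ell-1}T_{\ell-1}\cdots T_1Q_0\rangle,\qquad Z=\Theta_0\nabla f^T\nabla f\,B_\ell\Theta_\ell .$$
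The matrix $Z$ has a deterministic sparsity pattern of bounded degree. Each entry is a bounded Lipschitz function of boundedly many coordinates of $g$, and each coordinate affects boundedly many entries. By edge coloring, $Z$ is a bounded sum of terms $(\bar D+T)\Pi$, with $\bar D$ deterministic and diagonal, $T$ a fluctuation and $\Pi$ a partial permutation matrix.

Every resulting trace that contains a fluctuation tends to zero, by Lemma 7 with $m=0$. The remaining traces have the form $\langle\bar D\Pi Q_0\rangle$ and tend to zero by flatness. Thus
$$\liminf\langle\nabla fH\rangle\ge\eta/2-\delta. \tag{4}$$

### 4.5 Loss lower bound

Define $(\operatorname{div}H)_e=\sum_i\partial H_{ie}/\partial u_i$. Row $i$ of $H$ vanishes when $c_i=0$, and also when $u_i$ is near an endpoint of its interval. Integrating by parts in $u$ gives
$$\langle(\nabla f-J)H\rangle=\tfrac1n\,\mathbb E\big[(\tilde F-f(u))\cdot\operatorname{div}H\big]. \tag{5}$$
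Two more integrations by parts give
$$\mathbb E\|\operatorname{div}H\|^2=\mathbb E\sum_{e,i,j}\partial_jH_{ie}\,\partial_iH_{je}\le\sum_j\mathbb E\|\partial_jH\|_F^2\le C_H^2\,n. \tag{6}$$
The last step is the product rule. Every factor of each $H_\ell$ has bounded norm, and each random factor has $O(n)$ nonzero entries with bounded gradients. The constant $C_H$ does not depend on the $\epsilon$ of Lemma 8.

If output $e$ is not on, then column $e$ of $X_0$ vanishes for all $u$, and so does column $e$ of $H$. If it is on, then $f_e(u)=f_e(x)$. Equations (3)–(6) and Cauchy–Schwarz now give
$$\eta/4\le C_H\big(\liminf\sqrt{\mathcal L_{\rm on}}+\epsilon\big)=C_H\,\epsilon .$$
Since $\epsilon$ is arbitrary, this is a contradiction. Theorem 1 follows. ∎

### 4.6 Rug-like encoders

For Proposition 2, the perturbation is explicit. The matrix $Q=P/(1-r)-I$ is flat, and $JQ=-J$. Put $\Theta=\operatorname{diag}(\psi_i)$, $T=\Theta-I$, $k=L+2$ and
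$$H=\Theta+\sum_{\ell=0}^{k-1}\Theta Q\,(TQ)^\ell\,\Theta .$$
Telescoping gives $JH=J(TQ)^k\Theta$, so $\langle JH\rangle\to0$ by Lemma 7. The argument for (4) gives $\langle H\rangle\to1$.

Each term of $H$ has at most $2k+1$ factors, whose bounds depend only on $p,u_0,r$. Thus (6) holds with $C_H^2\le e^{C(L+1)}$. Letting $\epsilon\to0$ in (5) gives $\liminf\mathcal L\ge C_H^{-2}$. ∎

## 5 Discussion

### 5.1 Summary

For the data and networks of Section 2, the noise floor found by CDI persists for every linear encoder, at every width and every fixed depth. Its size depends strongly on the encoder. To reach loss $\varepsilon$, rug-like encoders need depth of order at least $\log(1/\varepsilon)$. For $r>p$, a sparse encoder needs only $O(\log\log(1/\varepsilon))$. Under the assumptions of Theorem 4, a depth nearly linear in $\log^*(1/\varepsilon)$ suffices.

CDI listed several ways in which a network might compute on superposed information. The first was to compute without localizing the features. Theorem 1 shows that, at bounded depth and norm, this cannot remove the error for local tasks sensitive to the discarded directions. The second was to localize the features over several layers. Theorems 3 and 4 show that this needs very few layers if the code is chosen for it.

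### 5.2 Relationship to other works

**Superposition.** Basu Roy Chowdhury and Weiner (2026) bound the loss of tied one-layer models with power activations. Garg, Kleinberg and Peng (2026) allow arbitrary linear encoders and prove worst-case bounds for linear probes, including probes followed by an activation. Theorem 1 allows arbitrary linear encoders together with any fixed number of hidden layers. Hänni et al. (2024) and Adler and Shavit (2024) compute in superposition with Boolean features, where rounding is available.

**Depth.** Kögler et al. (2024) show benefits of deeper, message-passing decoders in autoencoders. Celentano, Montanari and Wu (2020) give sharp bounds for first-order methods on random matrices. Proposition 2 is a coarse statement in the same spirit, included for comparison with Theorems 3 and 4. Safran (2026) proves a depth hierarchy for ReLU networks. Ren, Wang and Lee (2026) prove a lower bound for constant-depth networks with controlled weights and analytic activations. These two results concern specified target functions. Here the function to be computed depends on an encoder that the network chooses.

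**Techniques.** The contraction argument in Appendix A follows the idea of Mingo and Speicher (2012) of reading a graph sum as a product of operators. Lemma 7 is related to freeness over the diagonal (Au et al., 2021) and to diagram estimates for delocalized matrices (Gorini et al., 2026). Doubly exponential convergence on trees is familiar from low-density parity-check codes (Gallager, 1963), and Lu et al. (2008) use message passing on sparse sums. Appendix C uses the polynomial incidence matrices of DeVore (2007). Its shrinking set of unresolved items is borrowed from parallel hashing (Matias and Vishkin, 1991). The additional work there is to achieve this with continuous operations and bounded operator norms.

### 5.3 Remaining questions and future directions

**The size of the floor.** Our proof of Theorem 1 uses subsequences and supplies no rate. We do not know whether Theorem 3 has the optimal form when $u_0=0$.

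**Other architectures.** The theorem does not cover nonlinear encoders, or discontinuous operations such as TopK in hidden layers.

**Training.** We have not shown that gradient descent finds the better codes. It would be interesting to test whether trained encoders stop being rug-like as the decoder gets deeper.

## A Proof of Lemma 7

### A.1 Smoothing

Changing $J$, a $T_a$ or a $Q_a$ by $\epsilon$ in $\|\cdot\|_2$, while preserving the norm bounds, changes the trace by $O(\epsilon)$. We use this three times.

**Flat matrices.** Let $\mu=\mu_n\to0$ slowly, and zero out the $o(n)$ rows of each $Q_a$ that contain an entry exceeding $\mu$. We may thus assume that all entries are at most $\mu$ in absolute value.

**Fluctuations.** Let $O_s$ be the Ornstein–Uhlenbeck semigroup. For vector-valued $v$,
$$\mathbb E\|v-O_sv\|^2\le s\,\mathbb E\|\nabla v\|_F^2,\qquad\sup\|\nabla^jO_sv\|_F\le C_{j,s}\sup\|v\|. \tag{7}$$
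The first inequality follows from the Hermite expansion. The second follows from Gaussian integration by parts and Bessel's inequality. The constants do not depend on dimension.

Call a tensor with at least two legs **thin** if contracting any one leg with a unit vector leaves a bounded Frobenius norm. Replace each $t$ by $O_st$ for a small fixed $s$. Then all $\nabla^jt$ with $j\ge1$ are thin, pointwise in $g$. To see this, use $\nabla O_s=e^{-s}O_s\nabla$ and apply (7) to the bounded vectors $\nabla(v\cdot t)$ and $\partial_vt$, for unit $v$.

**Gates.** We replace $D_1,\dots,D_m$, in that order, by $O_{s_j}D_j$. Suppose the first $j-1$ have been replaced, and let $\rho_\omega$ be the norm of row $\omega$ of $A_{j-1}D_{j-1}\cdots D_1A_0$. This matrix has $n$ columns, so $\sum_\omega\rho_\omega^2\le Cn$. For any diagonal $D$ and any $Z$,
$$\sum_i\|(\partial_iD)Z\|_F^2=\sum_\omega\|\nabla d_\omega\|^2\|Z_{\omega\cdot}\|^2 .$$
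The product rule and (7) therefore give $\sum_\omega\|\nabla\rho_\omega\|^2\le C'n$, where $C'$ depends on $s_1,\dots,s_{j-1}$.

For the entries of $D_j$, put $\zeta_\omega=(d_\omega-O_sd_\omega)^2$. These are bounded, and $\mathbb E\zeta_\omega\le Cs$. The entropy inequality and the Gaussian logarithmic Sobolev inequality $\operatorname{Ent}(\rho^2)\le2\mathbb E\|\nabla\rho\|^2$ (Gross, 1975) give, for $\lambda>0$,
$$\lambda\,\mathbb E[\rho_\omega^2\zeta_\omega]\le2\,\mathbb E\|\nabla\rho_\omega\|^2+\mathbb E\rho_\omega^2\,\log\mathbb Ee^{\lambda\zeta_\omega}.$$
Summing over $\omega$,
$$\tfrac1n\sum_\omega\mathbb E[\rho_\omega^2\zeta_\omega]\le2C'/\lambda+Ce^{C\lambda}s .$$
Up to a constant, the left side bounds the squared change in $J$. Choose $\lambda$ large and then $s=s_j$ small.

We may now assume that $\|\nabla^jd_\omega\|_F\le C_j$ pointwise, for every gate entry and every $j$. It remains to show that the unnormalized expected trace is $O(\mu n)$.

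### A.2 Integration by parts

For a fluctuation $t$, put $\nu=\int_0^\infty e^{-s}O_s\nabla t\,ds$. The Gaussian covariance identity states that
$$\mathbb E[t_i\Psi]=\mathbb E[\nu_{i\cdot}\cdot\nabla\Psi].$$
The matrix $\nu$ and all its derivatives are thin.

Expand the trace over the indices $i_1,\dots,i_k$ of the fluctuations and $\omega_1,\dots,\omega_m$ of the gates. Whenever a term contains a fluctuation that has been neither integrated nor differentiated, apply the identity to it. Draw an edge from it to the factor on which the derivative falls.

Each step joins an isolated fluctuation to another vertex. We therefore end with boundedly many terms, each indexed by a forest. No fluctuation is isolated, and each tree contains at most one gate.

A thin tensor is a bounded operator from any one leg to the others. A tree without a gate thus contracts to a thin tensor, as one sees by rooting it at any free leg. A tree containing gate $j$ contracts, for each $\omega_j$, to a tensor of bounded Frobenius norm. Each term is consequently the expectation of a sum
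$$\Xi=\sum_{i,\omega}A_m(i_k,\omega_m)\cdots A_0(\omega_1,i_1)\prod_{a<k}Q_a(i_a,i_{a+1})\prod_{j=1}^m\gamma^j_{\omega_j}(i_{S_j})\prod_{S\text{ free}}\kappa_S(i_S).$$
Here the positions $\{1,\dots,k\}$ are partitioned into *attached* blocks $S_1,\dots,S_m$, possibly empty, and *free* blocks of size at least two. Each $\kappa_S$ is thin, and $\|\gamma^j_\omega\|_F\le C$. We bound $\Xi$ for each fixed $g$.

### A.3 Bounding each term

Consider tensors listed in order, with every index shared by exactly two of them. View each as an operator from the legs it shares with earlier tensors to those it shares with later ones. The full contraction is a composition of these operators, tensored with identities, so it is at most the product of their norms. A tensor with all its legs on one side contributes its Frobenius norm.

Our sum consists of a cycle of matrices, together with the blocks. At each position $a$, insert a three-leg copy tensor joining $i_a$ to its two neighbors on the cycle and to its block. Represent gate $j$ by $\delta_{\omega\omega'}\gamma^j_\omega(i_{S_j})$. Both kinds of tensor have bounded operator norm whenever their two cycle legs are on opposite sides, wherever the other legs go.

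Since $k>m$, some block contains two positions. Choose $a<b$ in a common block $S$, with $b-a$ minimal over all blocks. Call the positions strictly between them *inner*. They lie in distinct blocks, none of which is $S$. For fixed $i_a$ and $i_b$,
$$\sum_{i_{a+1},\dots,i_{b-1}}\ \prod_{l=a}^{b-1}Q_l(i_l,i_{l+1})^2\le C\mu^2. \tag{8}$$
Indeed, bound the last factor by $\mu^2$ and sum the others using their bounded row norms.

**Case 1: $S$ is free.** Merge $\kappa_S$ with the arc from $a$ to $b$, giving the tensor
$$X=\kappa_S(i_S)\prod_{l=a}^{b-1}Q_l(i_l,i_{l+1}).$$
It has one leg for each position that is inner or in $S$. Since $\|\kappa_S\|_F\le C\sqrt n$, (8) gives $\|X\|_F\le C\mu\sqrt n$.

List $X$ first, followed by the free blocks that contain an inner position. Then traverse the rest of the cycle, from $b$ around to $a$. Insert each remaining free block immediately after the first of its copy tensors.

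Every free block other than $S$ has exactly one earlier leg, so it has bounded norm. So does every copy tensor, every gate, and every matrix except the last. The last matrix has both legs earlier. One of its dimensions is $n$, so its Frobenius norm is $O(\sqrt n)$. Hence $|\Xi|\le C\mu n$.

**Case 2: $S=S_j$ is attached.** Fix $\omega_j=\omega$, and form $X_\omega$ as above using $\gamma^j_\omega$. Then $\|X_\omega\|_F\le C\mu$.

Merge the matrices and gates between $i_k$ and gate $j$ into a tensor $U_\omega$, leaving their block legs open. Likewise, merge those between $i_1$ and gate $j$ into $V_\omega$. With $\omega$ restored as a leg, $U$ is a bounded operator from $i_k$ to all its other legs. The same holds for $V$ and $i_1$. Hence
$$\sum_\omega\|U_\omega\|_F^2\le Cn,\qquad\sum_\omega\|V_\omega\|_F^2\le Cn .$$

List $X_\omega$ first, followed by the free blocks that contain an inner position. Traverse the arc from $b$ up to $k$, and then the arc from $a$ down to 1, inserting the remaining free blocks as before. End with $U_\omega$ and $V_\omega$. This gives
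$$|\Xi|\le C\mu\sum_\omega\|U_\omega\|_F\|V_\omega\|_F\le C\mu n .$$

No constant depends on the sizes of the gates. This proves Lemma 7. ∎

## B Doubly Exponential Decay

We prove Theorem 3. Choose $p<r'<r$ and an integer $b$ with $4/b\le r-r'$. Put $\alpha_0=1/(6b^2)$.

**A block code.** Choose $B$ so that $m=\lfloor r'B\rfloor$ satisfies $\Pr(\operatorname{Bin}(B,p)\ge m)\le\alpha_0/2$. Let $G$ be an $m\times B$ matrix any $m$ of whose columns are independent. For $|S|<m$, let $E_S$ be the span of the columns in $S$.

If $S\not\subset S'$ and both have size below $m$, then $E_S\not\subset E_{S'}$. Given that a block $x\in\mathbb R^B$ has support $S$, the vector $Gx$ therefore almost surely avoids every such $E_{S'}$. Choose a compact set $C_S$ of these values of $Gx$ with conditional probability at least $1-\alpha_0/2$. The sets $C_S$ are disjoint.

Universal approximation followed by clipping gives a two-layer ReLU function $\beta_S$ that equals 1 on $C_S$ and 0 on the other sets. Let $G_S^+$ be a linear map that recovers vectors supported on $S$. For large $R$, the three-layer network
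$$\Psi(y)=\sum_{|S|<m}\operatorname{ReLU}\big(G_S^+y-R(1-\beta_S(y))\mathbf 1\big)$$
satisfies $\Psi(Gx)=x$ with probability at least $1-\alpha_0$. It does not depend on $h$.

**Error reduction.** Take a bipartite graph of girth greater than $4h$, with $N$ variable nodes of degree 4 and with check nodes of degree $b$. Such graphs exist for all degrees and girth bounds (Füredi et al., 1995).

Arrange the features in $N\times B$ arrays, discarding the $o(n)$ left over. Encode each row with $G$. Place a copy of the graph on each column, and record $y_e=\sum_{i\in e}x_i$ for each check $e$. The ratio is at most $r'+4/b\le r$.

Let $v^0_{i\to e}$ be the estimate of $x_i$ given by $\Psi$, and set
$$v^{\ell+1}_{i\to e}=\operatorname*{median}_{e'\ni i,\ e'\ne e}\Big(y_{e'}-\sum_{j\in e'\setminus\{i\}}v^\ell_{j\to e'}\Big).$$
Let $\alpha_\ell$ bound the probability that a message at round $\ell$ is wrong. By the girth condition, the errors in the three arguments of the median depend on disjoint sets of rows, so they are independent. At least two must be nonzero for the median to be wrong. We may thus take $\alpha_{\ell+1}=3(b\alpha_\ell)^2$, which gives $3b^2\alpha_h=2^{-2^h}$.

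For each feature, output one of its final messages, clipped. The loss is at most $\alpha_h+o(1)$.

A median of three takes three ReLU layers, and clipping takes one. The total depth is $3h+4$. The measurements are carried along unchanged. Every weight matrix has bounded entries and boundedly many nonzero entries per row and column, and every layer has $O(n)$ neurons. All these bounds are independent of $h$. ∎

## C Tower-Type Decay

We prove Theorem 4. The decoder maintains an estimate $\hat x_i\in[0,1]$ and a flag $s_i\in[0,1]$ for each feature. On every possible input they satisfy
$$\hat x_i\ne x_i\ \Longrightarrow\ s_i=1. \tag{9}$$
Each stage preserves (9) and makes positive flags much rarer.

### C.1 One stage

Let $q\ge m$ with $q$ prime. Identify a group of $mq^2$ features with the polynomials $a_2z^2+a_1z+a_0$ over $\mathbb F_q$, where $a_2$ ranges over $m$ fixed values. Call the $q^2$ points of $\mathbb F_q^2$ *buckets*, and let $N$ be the incidence matrix between buckets and graphs of polynomials. Each feature lies in $q$ buckets, and two features share at most two buckets.

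The entries of $NN^T$ are $mq$ on the diagonal, $m$ for points with different first coordinates, and 0 otherwise. It follows that the centered matrix $N_0=N-q^{-1}\mathbf 1\mathbf 1^T$ has norm at most $\sqrt{mq}$.

There is also a signing $\tilde N$ of the entries of $N$ with $\|\tilde N\|\le C\sqrt{mq}$. Indeed, a random signing of a 0/1 matrix with $R$ rows and at most $D$ ones per row and column has expected norm $O(\sqrt D+\sqrt{\log R})$ (Bandeira and van Handel, 2016). The encoder records $\tilde Nx$, at ratio $1/m$.

Define nested flags $s^{(l)}=\operatorname{clip}(3s-l+1)$ for $l=1,2,3$. Thus $s_i^{(l+1)}>0$ implies $s_i^{(l)}=1$. Averaging over all sign vectors $\tau$, put
$$\nu=\sqrt{2/q}\;\mathbb E_\tau|\tau\cdot s^{(1)}| .$$
Khintchine's inequality with its sharp constant (Szarek, 1976) gives $\|s^{(1)}\|^2\le q\nu^2\le2\|s^{(1)}\|^2$. Give bucket $e$ the weight
$$w_e=\operatorname{clip}\min\{2-4\nu,\ 3-2(N_0s^{(2)})_e\}.$$
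If $w_e>0$, then
$$(Ns^{(2)})_e=(N_0s^{(2)})_e+q^{-1}\textstyle\sum_is^{(2)}_i<\tfrac32+\nu^2<2 .$$
A bucket of positive weight therefore contains at most one feature with $s_i^{(3)}>0$.

With $\circ$ denoting the entrywise product, compute
$$\alpha=q^{-1}\tilde N^T\big(w\circ\tilde N(x-\hat x)\big),\qquad\beta=q^{-1}\tilde N^T\big(w\circ\tilde Ns^{(3)}\big).$$
Let $\bar w_i$ be the average weight of the buckets of feature $i$. If $s_i^{(3)}>0$, then (9) gives $\alpha_i=\bar w_i(x_i-\hat x_i)$ and $\beta_i=\bar w_is_i^{(3)}$. Update
$$\hat x_i'=\operatorname{clip}\Big(\hat x_i+\frac{s_i^{(3)}\alpha_i}{\max\{\beta_i,1/4\}}\Big),\qquad s_i'=\operatorname{clip}\min\{s_i^{(3)},\ 2s_i^{(3)}-4\beta_i\}.$$
A correct estimate stays correct. A wrong estimate has $s_i^{(3)}=1$. It is corrected if $\beta_i\ge1/4$, and otherwise $s_i'=1$. Hence (9) is preserved.

Suppose at most $q/32$ flags in the group are positive. Then $\nu\le1/4$, and each flagged feature is the only flagged feature in at least $15q/16$ of its buckets. Those buckets have weight 1, so all new flags are zero.

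If the old flags are independent and each is positive with probability at most $\delta\le1/(240mq)$, Chernoff's bound gives
$$\Pr(s_i'>0)\le(32e\,mq\delta)^{q/32}\le e^{-q/32}. \tag{10}$$

### C.2 Operator norms

Store every bucket quantity divided by $\sqrt q$. The linear maps between features and buckets are then $N_0/\sqrt q$, $\tilde N/\sqrt q$ and $\tilde N^T/\sqrt q$, all of norm $O(\sqrt m)$. A scalar function $\sigma$ of a bucket quantity becomes $z\mapsto\sigma(\sqrt qz)/\sqrt q$, with the same Lipschitz constant.

To compute $\nu$, put $R=2^{mq^2}$, apply the isometry $s^{(1)}\mapsto R^{-1/2}(\tau\cdot s^{(1)})_\tau$, and take absolute values. Then apply the $q^2\times R$ matrix whose entries all equal $\sqrt{2/R}/q$. This matrix has norm $\sqrt2$ and places $\nu/\sqrt q$ in every bucket.

All products can be taken between bounded numbers. In particular, the two vectors multiplied by $w$ may first be truncated to $[-1,1]$, which changes nothing where $w_e>0$. Products are computed from $4ab=(a+b)^2-(a-b)^2$, using a Lipschitz extension of the square. Minima, clipping and $z\mapsto1/\max\{z,1/4\}$ also use only Lipschitz scalar functions.

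A linear map of norm $\Gamma\ge2$ can be spread over $O(\log\Gamma)$ layers of bounded norm. A stage therefore takes $O(\log m)$ layers of bounded norm, independently of $q$.

Each scalar function used has a derivative of bounded variation. On the bounded range of its inputs, it can be approximated arbitrarily well by a constant plus $\sum_la_l\operatorname{ReLU}(\pm z-t_l)$, with $\sum_l|a_l|$ bounded independently of the accuracy and of $q$. Placing a factor $\sqrt{|a_l|}$ on each side of each ReLU keeps the operator norms bounded. We may therefore use ReLU throughout, at an arbitrarily small cost in loss.

### C.3 Combining the stages

Put $m_0=\lceil3/r\rceil$ and $m_j=m_0j^2$ for $j\ge1$, so that $\sum_{j\ge0}1/m_j\le r$. Choose a large prime $q_1$, and then primes $q_{j+1}\in[e^{q_j/64},2e^{q_j/64}]$. If $q_1$ is large enough in terms of $r$, then for all $j\ge1$,
$$q_j\ge m_j,\qquad240\,m_{j+1}q_{j+1}\le e^{q_j/32},\qquad e^{q_j/32}\ge2\operatorname{tow}(j).$$
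Assume $p\le1/(240m_0^2q_1)$.

Arrange the features in boxes $[m_0]\times[m_1q_1^2]\times\dots\times[m_hq_h^2]$, discarding the $o(n)$ left over. Record the sum $y$ on each line along axis 0, and initialize that line with $\hat x_i=0$ and $s_i=\operatorname{clip}(y/u_0)$. Since active amplitudes are at least $u_0$, (9) holds. Also $\Pr(s_i>0)\le m_0p$.

Apply stage $j$, with parameters $m_j,q_j$, to the lines along axis $j$. The incoming flags on such a line depend on disjoint sets of features, so they are independent. By induction, (10) applies at every stage. The final loss is at most $e^{-q_h/32}+o(1)$, which leaves room for the ReLU approximation.

Finally, scale the measurements of stage $j$ to have operator norm $1/j$, so that the whole encoder has bounded norm. Undoing this scaling takes $O(\log m_j)$ further layers. The total depth is $O\big(\sum_{j\le h}\log m_j\big)=O(h\log h)$. ∎
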